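# Lost, Late and Reordered Gradients in Asynchronous ADMM: Three Spectral Thresholds for Distributed PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong's asynchronous proximal ADMM tolerates lost, late and reordered gradients, provided that its penalty grows with a bound on their age. We ask which of these faults it can tolerate with a *fixed* penalty when solving principal component analysis (PCA) on $K$ nodes. The answer depends on the ratio of the two leading eigenvalues, and it differs for each fault. Under losses alone, the principal eigenvector is locally stable at every ratio above $1$. Under delays of any size that preserve order, the worst-case threshold is $\Theta(\log K)$. When gradients can also be reordered, the threshold is $(1+\sqrt K)/2$, exactly for square $K$ and to within $1/2$ otherwise. Below the last two thresholds there are instances on which no penalty works for all delays. Thus a master that discards overtaken gradients lowers the required ratio from order $\sqrt K$ to order $\log K$. The convergence results also cover sparse PCA.

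## I. Introduction

A master node and $K\ge2$ distributed nodes are to solve

$$\min_{x\in X}\quad f(x):=\sum_{k=1}^K g_k(x)+h(x),\tag{1}$$

where $X\subseteq\mathbb R^N$ is closed and convex, $h:\mathbb R^N\to\mathbb R$ is convex, and the smooth function $g_k$ is held by node $k$. Our main interest is the sparse PCA problem

$$g_k(x)=-\tfrac12x^TA_kx,\quad A_k\succeq0,\qquad h(x)=\kappa\|x\|_1,\qquad X=\{x:\|x\|\le1\},\tag{2}$$

with $\kappa\ge0$. We write $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of $A=\sum_kA_k$. The case $\kappa=0$ is ordinary PCA.

The Async-PADMM algorithm of Hong [1] solves (1) over links that may lose, delay and reorder messages, and it is tested there on (2). The analysis in [1] summarizes all three faults by a bound $T_k$ on the age of the gradient stored for node $k$. Even its refinement for concave components requires penalties $\rho_k>L_kT_k^2$, where $L_k$ is the Lipschitz constant of $\nabla g_k$.

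Later nonconvex analyses of asynchronous ADMM [2], [3] also use delay-dependent parameters. For aggregated gradient methods the dependence is linear [4]. Recently, Wang, Hu and Wai [5] used a delayed-descent argument to prove linear convergence of a Riemannian aggregation method for eigenspaces. Stepsizes free of the delays are available under convexity or nonexpansiveness [6], [7], neither of which holds for (2). They also follow from the classical contraction principle for asynchronous iterations [8], [9]. However, if each node is bounded by its own local Lipschitz constant, that principle needs $\lambda_1/\lambda_2>K$ in the worst case.

In this paper we fix the penalty and determine the cost of each fault. For ordinary PCA the results are as follows.

| Faults allowed | Locally stable on every instance, with any total penalty $\rho\ge\lambda_1$, if | Not stable on some instance, whatever the penalty, if |
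|---|---|---|
| Loss | $\lambda_1/\lambda_2>1$ | |
| Loss and delay | $\lambda_1/\lambda_2>20\ln K$ | $1<\lambda_1/\lambda_2\le\frac1\pi\ln K$ |
| Loss, delay and reordering | $\lambda_1/\lambda_2>\frac{1+\sqrt K}2$ | $1<\lambda_1/\lambda_2<\frac{1+\lfloor\sqrt K\rfloor}2$ |

The neighborhood of convergence does not depend on the delays. The second row is the main result. A maximum-norm contraction cannot prove it, since such an argument would also cover reordering and contradict the third row. We instead measure the whole trajectory in a seminorm that order-preserving changes of time cannot increase. To our knowledge, neither threshold involving $K$ was known.

## II. The Algorithm and the Network Model

### A. Preliminary

Let $\rho=\sum_k\rho_k$, $\gamma=1/\rho$, and

$$\Pi(p)=\arg\min_{x\in X}\ h(x)+\tfrac\rho2\|x-p\|^2.$$

At iteration $t$ the master holds the gradient of $g_k$ at $x^{\tau_k(t)}$. The index $\tau_k(t)$ is written $t(k)$ in [1].

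> **Algorithm 1. Async-PADMM [1]**
>
> S0) Choose $x^0\in X$. Set $x_k^0=x^0$ and $y_k^0=-\nabla g_k(x^0)$. For $t\ge0$, repeat:
>
> S1) $x^{t+1}=\Pi\big(\gamma\sum_k(\rho_kx_k^t+y_k^t)\big)$.
>
> S2) The arriving gradients determine the indices $\tau_k(t+1)$.
>
> S3) $x_k^{t+1}=x^{t+1}-\rho_k^{-1}\big(\nabla g_k(x^{\tau_k(t+1)})+y_k^t\big)$ for all $k$.
>
> S4) $y_k^{t+1}=y_k^t+\rho_k(x_k^{t+1}-x^{t+1})$ for all $k$.

Steps S3 and S4 give $y_k^t=-\nabla g_k(x^{\tau_k(t)})$. Put $Y^t=\sum_ky_k^t$ and $Y^{-1}=Y^0$. Eliminating $x_k^t$ by S4 yields

$$x^{t+1}=\Pi(p^t),\qquad p^t=x^t+\gamma(2Y^t-Y^{t-1}).\tag{3}$$

This is the forward-reflected-backward iteration [10] with stale gradients, and it depends on the penalties only through $\rho$. The stationary points of (1) are the fixed points of $x\mapsto\Pi(x-\gamma\sum_k\nabla g_k(x))$.

### B. Three Classes of Schedules

A *schedule* is a family of integers $0\le\tau_k(t)\le t$ with

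$$T:=\sup_{k,t}\,(t-\tau_k(t))<\infty.$$

It is *ordered* if each $\tau_k$ is nondecreasing. It is *lossy* if $\tau_k(t)\in\{t,\tau_k(t-1)\}$ for $t\ge1$, so that a gradient arrives at once or never. Lossy schedules are ordered, and all three classes contain schedules with arbitrarily large $T$.

**Definition 2.1.** Fix $\rho$. A point $x^*$ is *stable* for a class of schedules if for every $\epsilon>0$ there is $\delta>0$ with the following property. For every schedule in the class and every $x^0\in X$ within $\delta$ of $x^*$, the iterates stay within $\epsilon$ of $x^*$ and converge to it.

**Remark 2.1** *(Enforcing Order).* Suppose each gradient carries the index of the point at which it was evaluated, and the master ignores gradients older than the one it holds. This replaces $\tau_k(t)$ by $\max_{s\le t}\tau_k(s)$. The new schedule is ordered, and $T$ does not increase.

**Remark 2.2** *(Connection to Chaotic Relaxation).* For the iteration $x\leftarrow Gx$ with a separate delay for each pair of coordinates, the criterion of [8] is that the entrywise absolute value $|G|$ have spectral radius below one. Order does not help there. Indeed, split $G=G_+-G_-$ into positive and negative parts. The recursion $x^{t+1}=G_+x^{t-1}-G_-x^t$ has constant delays, and the substitution $x^t=(-1)^tz^t$ shows that it has divergent solutions when that radius exceeds one. In Algorithm 1, by contrast, all nodes read from one aggregated sequence.

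## III. Convergence Analysis

We study a point $x^*$ of problem (2) under the following conditions.

**Assumption A.**

- **A1.** (Stationarity) We have $\|x^*\|=1$ and $Ax^*=\mu x^*+\kappa s$, with $\mu>0$ and $s\in\partial\|x^*\|_1$. If $\kappa>0$, then $|s_i|<1$ whenever $x_i^*=0$.
- **A2.** (Curvature) Let $V$ be the span of the coordinate vectors in the support of $x^*$ if $\kappa>0$, and $V=\mathbb R^N$ otherwise. Let $P$ be the orthogonal projection onto $V\cap(x^*)^\perp$. Then $r:=\|PAP\|/\mu<1$.
- **A3.** (Penalty) We have $\rho\ge\lambda_1$.

If $\kappa=0$ and $\lambda_1>\lambda_2$, the principal eigenvector satisfies A1 and A2 with $r=\lambda_2/\lambda_1$. Define

$$M_k=PA_kP/\mu,\qquad\theta=\rho/(\rho+\mu).$$

Then $M_k\succeq0$ and $\sum_kM_k\preceq rI$. Since $\mu\le\lambda_1$, A3 implies $\theta\ge1/2$.

**Lemma 3.1.** *Under A1 and A2, the following hold for every $\rho>0$.*

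1. *The map $\Pi$ is $C^1$ near $p^*=x^*+\gamma Ax^*$, with $\Pi(p^*)=x^*$ and $D\Pi(p^*)=\theta P$.*
2. *The point $x^*$ is an isolated stationary point.*
3. *For some $c>0$, we have $f(x)\ge f(x^*)+c\|x-x^*\|^2$ for all $x\in X$ near $x^*$.*

**Proof.** The map $\Pi$ is soft thresholding at level $\gamma\kappa$, followed by projection onto the ball. By A1, the thresholding is affine near $p^*$, its linear part is the projection onto $V$, and it sends $p^*$ to $x^*/\theta$. The projection onto the ball has derivative $\theta(I-x^*x^{*T})$ there. This proves part 1.

The map $x\mapsto\Pi(x+\gamma Ax)$ has Jacobian $\theta P(I+\gamma A)$ at $x^*$. Its spectral radius is at most $\theta(1+\gamma\mu r)<1$, so part 2 follows from the inverse function theorem.

For $x=x^*+e\in X$, A1 gives

$$f(x)-f(x^*)=-\mu\langle x^*,e\rangle+\kappa(\|x\|_1-\langle s,x\rangle)-\tfrac12e^TAe.$$

Fix $\mu'\in(r\mu,\mu)$. Feasibility gives $-\langle x^*,e\rangle\ge\|e\|^2/2$. Together with A1, this bounds the first two terms below by $\frac{\mu'}2\|e\|^2+c'\|(I-P)e\|$ for some $c'>0$. Also,

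$$e^TAe\le r\mu\|e\|^2+2\lambda_1\|e\|\,\|(I-P)e\|.$$

Part 3 follows for small $e$. ∎

We first treat losses. Tangent planes of concave functions are upper bounds, as exploited in incremental majorization [11]. The additional point here is that refreshing these bounds pays for the reflection term in (3).

**Lemma 3.2.** *In (1), let $X$ be compact, let each $g_k$ be concave, and let $\sum_k\nabla g_k$ be $\Lambda$-Lipschitz. If $\rho>\Lambda/2$ and the schedule is lossy, then for every $x^0\in X$ we have $f(x^t)\le f(x^0)$, and every limit point of $\{x^t\}$ is stationary.*

**Proof.** Let $\ell_t$ be the sum over $k$ of the tangent planes of $g_k$ at $x^{\tau_k(t)}$. Its gradient is $-Y^t$, and $\Phi_t:=\ell_t(x^t)+h(x^t)\ge f(x^t)$. Put $d_t=\|x^{t+1}-x^t\|$ and $b_t=\|Y^t-Y^{t-1}\|$. The optimality condition for (3) gives

$$\ell_t(x^{t+1})+h(x^{t+1})\le\Phi_t-\rho d_t^2+b_td_t.$$

Let $\psi$ be the sum, over the nodes refreshed at time $t+1$, of the old tangent plane minus $g_k$. Then

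$$\psi\ge0,\qquad\psi(x^{t+1})=\ell_t(x^{t+1})-\ell_{t+1}(x^{t+1}),\qquad\nabla\psi(x^{t+1})=Y^{t+1}-Y^t.$$

Because the remaining components are concave, $\psi(x+v)\le\psi(x)+\langle\nabla\psi(x),v\rangle+\frac\Lambda2\|v\|^2$. Taking $x=x^{t+1}$ and $v=-\nabla\psi(x)/\Lambda$ gives $\psi(x^{t+1})\ge b_{t+1}^2/(2\Lambda)$. Hence

$$\Phi_{t+1}+\frac{b_{t+1}^2}{2\Lambda}\le\Phi_t+\frac{b_t^2}{2\Lambda}-\Big(\rho d_t^2-b_td_t+\frac{b_t^2}{2\Lambda}\Big).$$

The form in parentheses is positive definite. Since $\Phi_0=f(x^0)$ and $b_0=0$, we obtain $f(x^t)\le f(x^0)$ and $d_t\to0$. As $T<\infty$, passing to the limit along a subsequence in (3) proves stationarity. ∎

The next two gain estimates use the inequality

$$\Big\|\sum_kM_k^{1/2}w_k\Big\|^2\le r\sum_k\|w_k\|^2,\tag{4}$$

which restates $\sum_kM_k\preceq rI$. The first allows arbitrary order. Its centering step is familiar from bounds on projection constants [12].

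**Lemma 3.3.** *For every $q>r(1+\sqrt K)/2$ there is a norm $|\cdot|$ on $\mathbb R^N$ such that $|\sum_kM_ku_k|\le q\max_k|u_k|$ for all vectors $u_1,\dots,u_K$.*

**Proof.** By (4), the block matrix $\Gamma=[M_k^{1/2}M_l^{1/2}]_{k,l}$ satisfies $0\preceq\Gamma\preceq rI$, so $\|\Gamma-\frac r2I\|\le\frac r2$. With $w_l=M_l^{1/2}u_l$,

$$\Big\|M_k^{1/2}\sum_lM_lu_l\Big\|=\|(\Gamma w)_k\|\le\frac r2\|w_k\|+\frac r2\|w\|\le\frac r2(1+\sqrt K)\max_l\|w_l\|.$$

Also, (4) gives $\|\sum_lM_lu_l\|\le\sqrt{rK}\max_l\|w_l\|$. Thus $|u|=\max_k\|M_k^{1/2}u\|+\varepsilon\|u\|$ works for small $\varepsilon>0$. ∎

We now turn to ordered schedules. For a finite sequence $u=(u^0,\dots,u^n)$ in $\mathbb R^N$, define

$$\|u\|_\infty=\max_t\|u^t\|,\qquad V_1(u)=\sum_t\|u^{t+1}-u^t\|,\qquad V_2(u)^2=\max_{t_0<\dots<t_m}\sum_i\|u^{t_{i+1}}-u^{t_i}\|^2,$$

and

$$E_j(u)=\min_v\big\{2^j\|u-v\|_\infty+2^{-j}V_1(v)\big\},\qquad[u]=\Big(\sum_{j\ge0}E_j(u)^2\Big)^{1/2}.$$

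The seminorm $[\cdot]$ comes from real interpolation between bounded sequences and sequences of bounded variation; see Bergh and Peetre [13] and Pisier and Xu [14]. We prove everything that we need about it.

Each $E_j$ is a seminorm that vanishes on constant sequences. For a nondecreasing map $\tau$ of $\{0,\dots,n\}$ into itself and a Lipschitz map $\phi$, we have

$$[u\circ\tau]\le[u],\qquad[\phi\circ u]\le\operatorname{Lip}(\phi)[u],\qquad\tfrac12\max_{s,t}\|u^t-u^s\|\le[u]\le2V_1(u).\tag{5}$$

The first two bounds follow by replacing $v$ with $v\circ\tau$ or $\phi\circ v$. The lower bound uses $\|u^t-u^s\|\le2\|u-v\|_\infty+V_1(v)$, and the upper bound uses $v=u$.

A *piece* of a sequence is a maximal interval on which it is constant.

**Lemma 3.4.** *For every $j\ge0$ we have $E_j(u)\le2V_2(u)$. Moreover, some sequence $u_{(j)}$ with at most $4^j$ pieces satisfies $\|u-u_{(j)}\|_\infty\le2^{-j}E_j(u)$.*

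**Proof.** To *sample* a sequence at level $\eta$, hold its initial value until the sequence differs from the held value by more than $\eta$. Then hold the new value, and repeat. The result is uniformly within $\eta$ of the sequence, and each of its jumps exceeds $\eta$.

Sampling $u$ gives a sequence $v$ with $V_1(v)\le V_2(u)^2/\eta$. For nonconstant $u$, the choice $\eta=2^{-j}V_2(u)$ proves the first claim.

For the second claim, let $v$ attain $E_j(u)$. If $v$ is constant, take $u_{(j)}=v$. Otherwise sample $v$ at level $4^{-j}V_1(v)$. The result has fewer than $4^j$ jumps, and its distance to $u$ is at most $\|u-v\|_\infty+4^{-j}V_1(v)=2^{-j}E_j(u)$. ∎

The following lemma is the key estimate. Its division of scales into three ranges is in the spirit of the logarithmic interpolation lemma of Hadac, Herr and Koch [15].

**Lemma 3.5.** *Let $\tau_1,\dots,\tau_K$ be nondecreasing maps of $\{0,\dots,n\}$ into itself, and put $(\mathcal Mu)^t=\sum_kM_ku^{\tau_k(t)}$. Then*

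$$[\mathcal Mu]\le20\,r\ln K\;[u].$$

**Proof.** By scaling, assume $\sum_kM_k\preceq I$ and take $r=1$.

*Step 1: two crude bounds.* Inequality (4) gives $\|\mathcal Mu\|_\infty\le\sqrt K\|u\|_\infty$. Since $M_k^2\preceq M_k$, we have $\sum_k\|M_ke\|\le\sqrt K\|e\|$ for every $e$. Monotonicity of the $\tau_k$ then gives

$$V_1(\mathcal Mu)\le\sum_kV_1(M_ku)\le\sqrt K\,V_1(u).$$

Therefore $[\mathcal Mu]\le\sqrt K[u]$, which settles $2\le K<8$. Assume now that $K\ge8$.

*Step 2: a bound free of $K$.* Suppose that $d$ has $m$ pieces, with values $z_1,\dots,z_m$. We claim that

$$V_2(\mathcal Md)\le2\sqrt m\,\|d\|_\infty.\tag{6}$$

For any times $t_0<t_1<\cdots$, inequality (4) gives

$$\sum_i\|(\mathcal Md)^{t_{i+1}}-(\mathcal Md)^{t_i}\|^2\le\sum_k\sum_i\big\|M_k^{1/2}\big(d^{\tau_k(t_{i+1})}-d^{\tau_k(t_i)}\big)\big\|^2.$$

Fix $k$. The indices $\tau_k(t_i)$ are nondecreasing, so they enter each piece at most once and leave it at most once. Using $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$, the inner sum is at most $4\sum_l\|M_k^{1/2}z_l\|^2$. The sum of these bounds over $k$ is at most $4\sum_l\|z_l\|^2$, which proves (6).

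*Step 3: summing over scales.* Take $u_{(j)}$ from Lemma 3.4. For $j\ge1$ put

$$d_j=u_{(j)}-u_{(j-1)},\qquad b_j=E_j(u)+2E_{j-1}(u).$$

Then $u=u_{(0)}+\sum_{j\ge1}d_j$, where $u_{(0)}$ is constant. The sequence $d_j$ has at most $\frac54 4^j$ pieces and satisfies $\|d_j\|_\infty\le2^{-j}b_j$. Hence $V_1(d_j)\le\frac52 2^jb_j$.

We bound $E_i(\mathcal Md_j)$ in three ways: by taking $v=0$, by Lemma 3.4 with (6), and by taking $v=\mathcal Md_j$. With Step 1, this gives

$$E_i(\mathcal Md_j)\le c(i-j)\,b_j,\qquad c(l)=\min\Big\{\sqrt K\,2^l,\ 2\sqrt5,\ \tfrac52\sqrt K\,2^{-l}\Big\}.$$

Write $c(l)=2\sqrt5\min\{2^{l-a},1,2^{a'-l}\}$, where $a'-a=\log_2(K/8)\ge0$. Put $\delta=\lceil a\rceil-a$ and $\delta'=a'-\lfloor a'\rfloor$. Summing the two geometric tails and using $2^x\le1+x$ on $[0,1]$, we get

$$\sum_{l\in\mathbb Z}c(l)=2\sqrt5\,\big(a'-a+1-\delta-\delta'+2^\delta+2^{\delta'}\big)\le2\sqrt5\log_2K.$$

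Since $\mathcal Mu_{(0)}$ is constant, $E_i(\mathcal Mu)\le\sum_jc(i-j)b_j$. Young's convolution inequality and $\|b\|_{\ell^2}\le3[u]$ now yield

$$[\mathcal Mu]\le6\sqrt5\log_2K\,[u]\le20\ln K\,[u].\qquad∎$$

These lemmas give the convergence theorem.

**Theorem 3.1.** *Let Assumption A hold.*

1. *The point $x^*$ is stable for lossy schedules.*
2. *If $20\,r\ln K<1$, it is stable for ordered schedules.*
3. *If $r(1+\sqrt K)/2<1$, it is stable for all schedules.*

*In cases 2 and 3 there are constants $\delta,C>0$ and $\alpha>1$, independent of the schedule and of $T$, such that $\|x^0-x^*\|\le\delta$ implies*

$$\|x^t-x^*\|\le C\alpha^{-t/(T+1)}\|x^0-x^*\|.\tag{7}$$

**Proof.** For part 1, Lemma 3.2 applies with $\Lambda=\lambda_1$. Let $\epsilon$ be small, and take $x^0$ within $\epsilon$ of $x^*$ with $f(x^0)-f(x^*)\le c\epsilon^2$. Suppose the iterates up to time $t$ lie within $\epsilon$ of $x^*$. Since $\Pi$ is nonexpansive, $x^{t+1}$ lies within $(1+3\gamma\sum_k\|A_k\|)\epsilon$ of $x^*$, where the growth bound of Lemma 3.1 applies. The inequality $f(x^{t+1})\le f(x^0)$ then places $x^{t+1}$ within $\epsilon$. All limit points are stationary, so they equal $x^*$.

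We prove parts 2 and 3 together. Below, $C$ denotes constants that depend only on the instance, $x^*$ and $\rho$.

*Step 1: a weighted seminorm.* Fix a horizon $n$. Put $\mathcal N(u)=[u]$ in case 2, and $\mathcal N(u)=\max_t|u^t|$ in case 3. By Lemmas 3.5 and 3.3, we can arrange $\mathcal N(\mathcal Mu)\le q\,\mathcal N(u)$ with a fixed $q<1$, for all index maps allowed in the respective case.

Let $(Su)^t=u^{\max(t-1,0)}$, and define

$$F=(1-\theta)(I-\theta S)^{-1}(2S-S^2)=\sum_{i\ge1}f_iS^i.$$

Here $f_1=2(1-\theta)$, and $f_i=(1-\theta)(2\theta-1)\theta^{i-2}$ for $i\ge2$. These weights are nonnegative by A3, and they sum to one. Fix $\alpha>1$ such that

$$\alpha\theta<1,\qquad q':=q\alpha\sum_if_i\alpha^i<1.$$

Let $u_{[s]}$ be the sequence $t\mapsto u^{\max(t,s)}$, and set

$$W(u)=\max_{0\le s\le n}\alpha^{s/(T+1)}\,\mathcal N(u_{[s]}).$$

The sequence $(u\circ\tau_k)_{[s]}$ is $u_{[\max(s-T,0)]}$ composed with $t\mapsto\tau_k(\max(t,s))$. This index map is nondecreasing whenever $\tau_k$ is. The same observation applies to $S$, so

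$$W(u\circ\tau_k)\le\alpha W(u),\qquad W(Su)\le\alpha W(u),\qquad W(F\mathcal Mu)\le q'W(u).\tag{8}$$

Two further facts follow from (5) in case 2 and from equivalence of norms in case 3. If $\phi(0)=0$, then $W(\phi\circ u)\le C\operatorname{Lip}(\phi)W(u)$. If $u$ vanishes for $t\ge1$, then $W(u)\le C\|u^0\|$.

*Step 2: the nonlinear remainder.* Put $e^t=x^t-x^*$ and $d^t=p^t-p^*$. By (3), $d$ is a fixed linear combination of $e$ and its delayed copies. Hence $W(d)\le CW(e)$ and $\|d^0\|\le C\|e^0\|$. Lemma 3.1 gives

$$e^{t+1}=\theta Pd^t+\varphi(d^t),\qquad\varphi(0)=0,\quad D\varphi(0)=0.\tag{9}$$

Given $\eta\in(0,1)$, choose a closed ball about zero on which $\varphi$ is $\eta$-Lipschitz. For now, replace $\varphi$ by its composition with the projection onto this ball, so that it is $\eta$-Lipschitz everywhere.

Define $\xi^0=e^0$ and $\xi^{t+1}=\varphi(d^t)$. The sequence $\xi$ differs from $S(\varphi\circ d)$ only at time zero. Therefore

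$$W(\xi)\le C\big(\|e^0\|+\eta W(e)\big),\qquad(I-P)e=(I-P)\xi.\tag{10}$$

*Step 3: closing the loop.* Let $u=Pe$. Apply $P$ to (9) and use $\theta\gamma\mu=1-\theta$ to obtain

$$u=\theta Su+(1-\theta)(2S-S^2)\mathcal Mu+\chi.$$

Here $\|\chi^0\|\le C\|e^0\|$, and for $t\ge1$ the sequence $\chi$ agrees with

$$P\xi+\theta\gamma(2S-S^2)\sum_kPA_k(I-P)(\xi\circ\tau_k).$$

Thus $W(\chi)$ obeys the same kind of bound as $W(\xi)$. Solving for $u$ gives $u=F\mathcal Mu+\sum_{i\ge0}\theta^iS^i\chi$. By (8),

$$(1-q')W(u)\le(1-\alpha\theta)^{-1}W(\chi).$$

Together with (10), this gives $W(e)\le C(\|e^0\|+\eta W(e))$, with $C$ independent of $\eta$. Choose $\eta$ so that $C\eta\le1/2$. Then $W(e)\le2C\|e^0\|$ for every horizon $n$, and consequently

$$\|e^t-e^s\|\le C\alpha^{-s/(T+1)}\|e^0\|\qquad(t\ge s\ge0).\tag{11}$$

Taking $s=0$ shows that all $e^t$ and $d^t$ are bounded by $C\|e^0\|$. For small $\delta$ the modification of $\varphi$ is therefore never used. By (11) the iterates converge, and by (3) their limit is stationary. Since $x^*$ is isolated, the limit is $x^*$. Letting $t\to\infty$ in (11) proves (7). ∎

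When $\Pi$ is a global contraction, the logarithmic estimate gives global convergence. The next statement includes least squares with an elastic-net regularizer.

**Corollary 3.1.** *In (1), let the $g_k$ be quadratic, and either all convex or all concave. Put $\Lambda=\|\sum_k\nabla^2g_k\|$. If $h$ is $\mu$-strongly convex with $\mu>60\Lambda\ln K$, then Algorithm 1 converges to the minimizer for every $\rho>0$, every $x^0\in X$ and every ordered schedule.*

**Proof.** The map $\Pi$ is $\theta$-Lipschitz with $\theta=(1+\gamma\mu)^{-1}$. Use $W$ with $\mathcal N=[\cdot]$, which ignores constants. Lemma 3.5 gives $W(Y)\le20\alpha\Lambda\ln K\,W(x)$. By (3) and (5),

$$W(x)\le\alpha\theta\big(1+20\alpha(2+\alpha)\gamma\Lambda\ln K\big)W(x)+2\|x^1-x^0\|.$$

The coefficient is below one when $\alpha>1$ is close to one. So $W(x)$ is bounded independently of the horizon, and the iterates converge to a stationary point. This point is the minimizer, since $f$ is strongly convex. ∎

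## IV. Counterexamples

This section shows that the dependence on $K$ in Theorem 3.1 is necessary, however large the penalty is.

### A. The Setup

Let $0<r<1$, and let $a_1,\dots,a_K\in\mathbb C^d$ be such that $\sum_ka_ka_k^*$ is a nonzero orthogonal projection. Regard $\mathbb R\oplus\mathbb C^d$ as a real Euclidean space, and put

$$\kappa=0,\qquad A_k=K^{-1}\oplus r\,a_ka_k^*,\qquad x^*=(1,0).\tag{12}$$

This is a PCA instance with $\lambda_1=1$ and $\lambda_2=r$.

We divide time into long frames, during which the stored gradients do not change. A *frame rule* consists of nonnegative integers $\pi_k(j)$, $j\ge1$, such that the lags $j-\pi_k(j)$ lie in a fixed range $\{1,\dots,B\}$ and are eventually periodic. Its *frame recursion* is

$$u_j=r\sum_ka_ka_k^*\,u_{\pi_k(j)},\qquad j\ge1.\tag{13}$$

We call $x^*$ *unstable under a schedule* if there is $\epsilon>0$ such that the iterates leave the $\epsilon$-ball about $x^*$ from initial points arbitrarily close to $x^*$.

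**Lemma 4.1.** *Suppose that (13) has a solution with $\limsup_j\|u_j\|^{1/j}>1$. Then, for every $\rho>0$, the point $x^*$ is unstable under some schedule. If the maps $\pi_k$ are nondecreasing, this schedule is ordered.*

**Proof.** For a frame length $m$, set $\tau_k(t)=m\pi_k(j)$ when $(j-1)m\le t<jm$. This is a schedule with $T\le Bm$, and it inherits monotonicity from the $\pi_k$.

Put $e_j=x^{jm}-x^*$ and $w_j=\sum_kM_ke_{\pi_k(j)}$, with $w_0=w_1$. By Lemma 3.1, the linearization of (3) over one frame is

$$e_j=w_j+\theta^{m-1}\big(\theta(Pe_{j-1}-w_j)+(1-\theta)(w_j-w_{j-1})\big).$$

As $m\to\infty$, this tends to (13).

Take $(e_j,\dots,e_{j-B})$ as the state, and fix $j_0\ge B$ after which the rule is periodic. Near zero, one period acts on the state by a $C^1$ map with derivative $L_m$. Start from the normalization of $(1,\sigma u_0)$, where $\sigma$ is small. The state at frame $j_0$ is then $\sigma v_m+o(\sigma)$. As $m\to\infty$, we have $L_m\to L$ and $v_m\to v$, where $L$ and $v$ are the corresponding objects for (13).

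By hypothesis, $v$ has a nonzero component in the spectral subspace of $L$ for eigenvalues outside the closed unit disk. Choose $1<a<b$ so that no eigenvalue of $L$ has modulus in $(1,b]$. By continuity of spectral projections, we can fix a large $m$ such that $L_m$ has no eigenvalue with modulus in $[a,b]$, and $v_m$ has a nonzero component $v_m^+$ belonging to the eigenvalues of modulus above $b$.

Split states as $z=z^++z^-$ accordingly. Choose norms on the two subspaces with

$$\|L_mz^+\|\ge b\|z^+\|,\qquad\|L_mz^-\|\le a\|z^-\|,$$

and scale them so that $\|v_m^+\|>\|v_m^-\|$. In a small neighborhood of zero, the nonlinear period map preserves the cone $\|z^+\|\ge\|z^-\|$. On this cone it multiplies $\|z^+\|$ by at least $(a+b)/2>1$. For every small $\sigma\ne0$ the state enters the cone with $z^+\ne0$, and so it leaves the neighborhood. ∎

### B. The Results

**Theorem 4.1.** *Let $R>1$.*

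1. *If $R\le\frac1\pi\ln K$, there is a PCA instance with $\lambda_1/\lambda_2=R$ whose principal eigenvector is, for every $\rho>0$, unstable under some ordered schedule.*
2. *If $R<(1+\lfloor\sqrt K\rfloor)/2$, there is a PCA instance with $\lambda_1/\lambda_2=R$ whose principal eigenvector is, for every $\rho>0$, unstable under some schedule.*

**Proof.** Put $r=1/R$. In each case we verify the hypothesis of Lemma 4.1.

*Part 1.* The assumption forces $K\ge24$. Let $\omega=e^{2\pi\mathrm i/K}$ and $\Omega=\{p\in\mathbb Z:0\le p\le(K-1)/2\}$. Define

$$a_j=K^{-1/2}(\omega^{-pj})_{p\in\Omega},\qquad c_l=\frac1K\sum_{p\in\Omega}\omega^{pl}.$$

Then $\sum_{k=1}^Ka_ka_k^*=I$ and $a_j^*a_l=c_{j-l}$. Set

$$Q(z)=\sum_{l=0}^{K-1}c_lz^l=\frac{1-z^K}K\sum_{p\in\Omega}\frac1{1-\omega^pz},\tag{14}$$

and note that $Q(1)=1$.

The nodes deliver in round robin, with a latency $D$ that is a positive multiple of $K$. Precisely, $\pi_k(j)=\max(0,j_k-D)$, where $j_k$ is the largest integer at most $j$ that is congruent to $k$ modulo $K$. These maps are nondecreasing.

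Let $u_0$ be $\sqrt K$ times the coordinate vector for $p=0$. For $j\in\mathbb Z$, put $w_j=a_j^*u_{\max(0,j-D)}$. Then $w_j=1$ for $j\le D$, and (13) gives

$$w_j=r\sum_{l=0}^{K-1}c_l\,w_{j-D-l}\qquad(j>D).$$

Consequently,

$$\sum_{j>D}(w_j-1)z^j=\frac{(r-1)z^{D+1}}{(1-z)\big(1-rz^DQ(z)\big)}.$$

A zero of $1-rz^DQ(z)$ in the open unit disk is a pole of this function, and it forces exponential growth. It remains to find such a zero.

Let $z_0=e^{\mathrm i\pi/K}$. By (14),

$$\operatorname{Im}Q(z_0)=\frac1K\sum_{p\in\Omega}\cot\frac{(2p+1)\pi}{2K}.$$

The term $p=0$ contributes at least $1/2$. Comparing the other terms with an integral,

$$\operatorname{Im}Q(z_0)\ge\frac12+\frac1\pi\int_{3\pi/(2K)}^{\pi/2}\cot x\,dx\ge\frac12+\frac1\pi\ln\frac{2K}{3\pi}>\frac1\pi\ln K.$$

Thus $r|Q(z_0)|>1$. Let $D\to\infty$ through multiples of $2K$, and substitute $z=z_0e^{s/D}$. The functions $1-rz^DQ(z)$ converge locally uniformly in $s$ to $1-re^sQ(z_0)$, which has a zero with $\operatorname{Re}s<0$. Hurwitz's theorem gives the required zero for large $D$.

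*Part 2.* We adapt the replay construction of [8]. Let $n=\lfloor\sqrt K\rfloor\ge2$. We use $n^2$ nodes, indexed by $\mathbb Z_n^2$, and set $a_k=0$ for the others. Define

$$H_{(a,b),(c,d)}=e^{2\pi\mathrm i(ad-bc)/n}.$$

This is a Hermitian complex Hadamard matrix with unit diagonal (compare [16]), and direct summation gives $H^2=n^2I$. Hence $G=\frac12(I+H/n)$ is an orthogonal projection. Let $a_k$ be its $k$th column. Then

$$\sum_ka_ka_k^*=G,\qquad a_k^*a_l=|G_{lk}|\,\overline{H_{lk}},\qquad\sum_k|G_{lk}|=\frac{1+n}2.\tag{15}$$

Fix one of the $n^2$ nodes, $k_0$, and take $u_0=a_{k_0}$. In frames 1 and 2 all nodes use the preceding frame, so $u_1=ra_{k_0}$ and $u_2=r^2a_{k_0}$.

Group the later frames into generations $g=1,2,\dots$ of $n^3$ frames each. Label the frames of each generation, in a fixed order, by the pairs $(k,\zeta)$ with $\zeta^n=1$. Write $u_{g,k,\zeta}$ for their values. For $g=0$, let the label $(k_0,1)$ refer to frame 1 and all other labels to frame 2.

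In frame $(g,k,\zeta)$, node $l$ uses frame $(g-1,l,\zeta H_{lk})$. This is a frame rule. Consider

$$\Sigma_g=\sum_{k,\zeta}\bar\zeta\,a_k^*u_{g,k,\zeta}.$$

By (13), (15) and the substitution $\zeta'=\zeta H_{lk}$,

$$\Sigma_g=r\sum_{k,l}|G_{lk}|\sum_{\zeta'}\overline{\zeta'}\,a_l^*u_{g-1,l,\zeta'}=r\,\frac{1+n}2\,\Sigma_{g-1}.$$

The $n$th roots of unity sum to zero, so $\Sigma_0=(r-r^2)\|a_{k_0}\|^2\ne0$. Since $r(1+n)/2>1$, the solution grows exponentially. ∎

**Remark 4.1** *(Computation Time Alone).* A logarithmic ratio is needed even with perfect links. Take $D=K$ in part 1. This describes staggered nodes with equal computation times, each working on one gradient at a time.

Let $r=7/\ln K$. Using $(1-e^w)^{-1}=-w^{-1}+O(1)$ in (14), we get

$$Q(e^{s/K})=\frac{\mathrm i\ln K}{2\pi}(1-e^s)+O(1),$$

locally uniformly for $\operatorname{Re}s<0$. At $z=e^{s/K}$, the function $1-rz^KQ(z)$ therefore tends to $1-\frac{7\mathrm i}{2\pi}e^s(1-e^s)$. This is a quadratic in $e^s$, and the product of its roots has modulus $2\pi/7<1$. By Hurwitz's theorem, instability occurs at the ratio $\frac17\ln K$ for all large $K$.

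**Remark 4.2** *(The Source of the Logarithm).* The polynomial $Q$ interpolates values in $\{0,1\}$ at the $K$th roots of unity. The lower bound thus reflects the classical logarithmic growth of the Lebesgue constant of trigonometric interpolation. A related logarithm appears in the convergence rate of cyclic relaxation [17]. Lemma 3.5 shows that unequal node speeds, losses and any number of gradients in flight can raise the threshold by at most a constant factor, as long as order is preserved.

## V. Conclusion

A single bound on the age of the gradients hides large differences among network faults. For distributed PCA with a fixed penalty, the eigenvalue ratio needed for local stability is $1$ under loss, $\Theta(\log K)$ under ordered delay, and $\frac12\sqrt K+O(1)$ under reordering. The master can move from the last regime to the second by checking time stamps.

Three questions remain open. The first is the constant in the logarithmic threshold, which lies between $1/\pi$ and $20$. Our upper constant is not optimized, and it improves on the square-root condition only for $K$ above about $2.5\times10^5$. The second is the exact reordering threshold when $K$ is not a square. The third is the size of the basin of attraction: for PCA with delays, our guarantees concern a neighborhood of the solution and do not cover arbitrary starting points.
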